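\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}[1]{\{-1,1\}^{#1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Hanson--Wright and Other Constant-Degree Tail Bounds\\ with Almost Optimal Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial in $n$ independent random signs exceeds a constant multiple of its $L^p$ norm with probability at most $e^{-p}$.
For every fixed $d$, we construct a distribution under which this bound holds for all polynomials of degree at most $d$, with a constant depending on $d$, using $O(\log n+p\log\log(4+n/p))$ random bits.
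When $d\geq 2$ and $p$ is at most a small multiple of $n$, this is optimal up to the doubly logarithmic factor.
The case $d=2$ gives the Hanson--Wright inequality for arbitrary matrices, even at exponentially small failure probabilities.
As an application, the factor $\log k$ in the randomness of Rao's restricted isometries of constant distortion drops to $\log\log k$.
\end{abstract}

\section{Introduction}

We say that a random vector $z\in\cube{n}$ satisfies the Hanson--Wright inequality at level $p$ if for every symmetric $B\in\R^{n\times n}$,
\begin{equation}\label{eq:hw}
\Pr\left[\,|z^TBz-\tr(B)|>C\max\{\sqrt p\,\|B\|_{S_2},\ p\,\|B\|_2\}\,\right]\leq e^{-p}.
\end{equation}
Here $\|\cdot\|_{S_2}$ and $\|\cdot\|_2$ are the Frobenius and operator norms, and $C$ is a constant.
Independent signs have this property~\cite{HW71,RV13}.

We ask how many random bits are needed to sample such a vector.
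We are mostly interested in large $p$, such as $p=n^{0.1}$.
This is the range needed for a union bound over exponentially many quadratic forms, as in compressed sensing.

The usual proof of Eq.~\eqref{eq:hw} only examines a $p$th moment.
It therefore applies to $O(p)$-wise independent signs, which cost $O(p\log n)$ bits.

Rao~\cite{R23} showed that passing to an $\eps$-biased distribution adds at most $\eps(\sum_{i,j}|B_{i,j}|)^p$ to this moment.
He used this to construct $Q\times N$ matrices $\Phi$ with the $(k,\eta)$-restricted isometry property, meaning that $|\|\Phi x\|_2^2-1|\leq\eta$ for all $k$-sparse unit vectors $x$.
For constant $\eta$, his matrices have the optimal $Q=O(k\log(N/k))$ rows and use $O(k\log(N/k)\log k)$ bits.
He points out that the extra term erases the savings when $x$ is not sparse.
Indeed, small bias alone gives essentially the same tail bounds as limited independence of the same cost, already for $\sum_i z_i$~\cite{DILV25}.

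A second approach reduces the dimension in several rounds~\cite{KN10,KMN11,CRSW13}.
For constant distortion and failure probability $e^{-p}$, it gives Johnson--Lindenstrauss matrices from $O(\log N+p\log p)$ bits.
Gopalan, Kane, and Meka~\cite{GKM14,GKM18} used it to obtain the Chernoff bound for all linear forms from $O((p+\log n)\log^2(p+\log n))$ bits.
These bounds are strong for small $p$, but for $p=n^{0.1}$ they are no better than $p\log n$.
A related recursion gives nearly optimal samplers for averages of bounded functions~\cite{XZ25}.

One can also use generators for polynomial threshold functions~\cite{MZ13,KR18}.
These give a stronger guarantee than a tail bound, but their seed lengths at error $e^{-p}$ are superpolynomial in $p$.

In this note we bring the overhead down to a doubly logarithmic factor in the whole range of $p$.
The result is not tied to Eq.~\eqref{eq:hw}: it transfers any moment bound for polynomials of constant degree.
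Write $M_p(f)=(\E|f(\xi)|^p)^{1/p}$, where $\xi$ is uniform on $\cube{n}$.

\begin{theorem}\label{thm:main}
For every $d$ there is a constant $C$ with the following property.
For all integers $n,p\geq2$, one can sample $z\in\cube{n}$ in polynomial time from $C(\log n+p\log\log(4+n/p))$ random bits so that every real polynomial $f$ of degree at most $d$ satisfies
\[
\Pr\left[\,|f(z)|>C\,M_p(f)\,\right]\leq e^{-p}.
\]
In particular, for $d=2$ the vector $z$ satisfies Eq.~\eqref{eq:hw}.
Conversely, if $d\geq2$ and $p\leq cn$ for a small enough $c=c(C)$, then every distribution with this guarantee needs $\Omega(\log n+p)$ bits.
\end{theorem}

The following consequences include the case of non-sparse vectors that is left out in~\cite{R23}.

\begin{corollary}\label{cor:app}
Let $0<\eta,\delta<1/2$. Each of the following can be sampled efficiently.
\begin{enumerate}
\item[(a)] For fixed $d$ and $n\geq4$, from $O(\log(n/\delta)\log\log n)$ bits, a vector $z\in\cube{n}$ such that $\Pr[|f(z)|>Ct]\leq C\Pr[|f(\xi)|>t]+\delta$ for all $t>0$ and all $f$ of degree at most $d$. The constants depend on $d$.
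\item[(b)] From $O(\log(N/\eta)+\log(1/\delta)\log\log(4N/\eta))$ bits, a matrix $\Phi\in\{\pm Q^{-1/2}\}^{Q\times N}$ with $Q=O(\eta^{-2}\log(1/\delta))$ such that $\Pr[|\|\Phi x\|_2^2-1|>\eta]\leq\delta$ for every unit vector $x$.
\item[(c)] For $N\geq2k$, from $O(k\log(N/k)\log\log(4k/\eta)+\log(1/\eta))$ bits, a matrix $\Phi\in\{\pm Q^{-1/2}\}^{Q\times N}$ with $Q=O(\eta^{-2}k\log(N/k))$ that has the $(k,\eta)$-restricted isometry property with probability at least $1-(k/N)^k$.
\end{enumerate}
\end{corollary}

We do not know whether the doubly logarithmic factor in Theorem~\ref{thm:main} can be removed.

Our distribution is a variant of one in~\cite{GKM14}, where it was left open whether that distribution has Chernoff tails.
Each round multiplies the coordinates by small-bias signs and hashes them into buckets, and the buckets are the coordinates of the next round.
We hash along the edges of an expander, so that the cost per coordinate depends on $n/p$ and not on $n$.

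The analysis cannot afford to lose a constant factor in $M_p(f)$ per round, and the randomness of one round only controls moments of order much smaller than $p$.
We therefore write a homogeneous $f$ as $\frac1d\sum_i z_i\partial_if$ and follow these summands as they merge.
Two statistics of the summands change only by small additive amounts in each round, and together they control $M_p(f)$.
They are small at the start by induction on the degree.

\section{Preliminaries}

Logarithms are in base $2$ and polynomials are multilinear.
The positive constants $C$ and $c$, and those in $O(\cdot)$, depend only on $d$ and may change from line to line.
We write $x\circ z$ for the coordinatewise product, $z^A$ for $z$ with the coordinates in $A$ negated, and $\Sigma v$ for $\sum_iv_i$.
For a random element $F$ of a normed space, $M_p(F)=(\E\|F\|^p)^{1/p}$.
A function on the cube is evaluated at a uniform point, and $\xi$ always denotes uniform signs.

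We use three known moment inequalities.
The second is stated in terms of the norm
\[
\Psi(v)=\min_{v=x+y}\ \|x\|_1+\sqrt p\,\|y\|_2 .
\]

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item[(i)] (Bonami and Borell; see~\cite[Section 3.2]{dlPG99}.) If $F$ is a polynomial of degree at most $d$ with coefficients in a normed space and $p\geq1$, then $M_{2p}(F)\leq CM_p(F)$.
\item[(ii)] (\cite{MS90,H93}.) For $p\geq2$ and $v\in\R^n$, one has $c\Psi(v)\leq M_p(\sum_i\xi_iv_i)\leq\Psi(v)$.
\item[(iii)] (\cite{HW71,RV13}.) For $p\geq2$ and symmetric $B$, one has $M_p(\xi^TB\xi-\tr B)\leq C\max\{\sqrt p\|B\|_{S_2},p\|B\|_2\}$.
\end{enumerate}
\end{theorem}

By (i) and the Paley--Zygmund inequality for $\|F\|^p$, there is a constant $C_1$ such that
\begin{equation}\label{eq:pz}
\Pr[\|F\|>t]\leq e^{-C_1p}\quad\Longrightarrow\quad M_p(F)\leq2t .
\end{equation}
By (ii), symmetrization and contraction, independent random variables $\theta_i\in[-1,1]$ satisfy
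\begin{equation}\label{eq:sym}
M_p\Big(\sum_i(\theta_i-\E\theta_i)v_i\Big)\leq2\Psi(v).
\end{equation}
The norm $\Psi$ is monotone in each $|v_i|$.
By Cauchy--Schwarz, for any vector $x$ and any family of at most $p$ disjoint sets $A_j$,
\begin{equation}\label{eq:dual}
|\langle x,v\rangle|\leq\max\{\|x\|_\infty,\|x\|_2/\sqrt p\}\,\Psi(v),
\qquad \sum_j\|v|_{A_j}\|_2\leq\Psi(v).
\end{equation}

For $x\in\R$, let $\tau(x)$ be the point of $[-1,1]$ nearest to $x$.
Let $\rho(x)=x^2$ if $|x|\leq1$ and $\rho(x)=2|x|-1$ otherwise.
For a vector, let $\tau(v)=\sum_i\tau(v_i)$ and $\rho(v)=\sum_i\rho(v_i)$.
Using $\rho(x+y)\leq2|x|+y^2$, and splitting $v$ according to whether $|v_i|>1$, we get
\begin{equation}\label{eq:rho}
\rho(v)\leq2\Psi(v)+\Psi(v)^2/p,\qquad
\Psi(v)\leq\rho(v)+\sqrt{p\rho(v)},\qquad
|\Sigma v|\leq|\tau(v)|+\rho(v).
\end{equation}
For real $x$ and $y$ we also have
\begin{equation}\label{eq:add}
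\max\big\{\rho(x+y)-\rho(x)-\rho(y),\ |\tau(x+y)-\tau(x)-\tau(y)|\big\}\leq6|\tau(x)\tau(y)|.
\end{equation}
This is immediate if $|x|,|y|\leq1/2$.
Otherwise, say $|x|>1/2$, it holds because the left side is at most $3|\tau(y)|$.

A distribution on $\cube{n}$ is $\eps$-biased if every nonconstant monomial has expectation at most $\eps$ in absolute value.
One can be sampled efficiently from $O(\log(n/\eps))$ bits~\cite{NN93,AGHP92}.
We use a variant of the argument in~\cite{R23}.
Call a function of $n$ symbols \emph{$D$-local} if it is a sum of functions that each depend on at most $D$ symbols.

\begin{lemma}\label{lem:bias}
One can sample $n$ symbols of $s$ bits each from $O(\log n+Ds+D\log(2+n/D))$ bits so that every nonnegative $D$-local function has at most twice its expectation under uniform symbols.
\end{lemma}
\begin{proof}
Such a function has at most $T=2^{Ds}\sum_{j\leq D}\binom nj$ nonzero Fourier coefficients.
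By nonnegativity, each is at most its mean in absolute value.
Take a $1/T$-biased distribution.
\end{proof}

The next lemma is the deletion method of R\"odl, Ruci\'nski and Janson~\cite{JR04}.

\begin{lemma}\label{lem:delete}
Let $W_I\geq0$ be weights on nonempty sets $I\subseteq[n]$ of size at most $D$.
Let $W^{[\ell]}$ be the sum of $W_{I_1}\cdots W_{I_\ell}$ over all sequences of pairwise disjoint sets.
If $W^{[\ell]}\leq t^\ell$, then some set $J$ with $|J|\leq D\ell$ satisfies $\sum_{I\cap J=\emptyset}W_I\leq t$.
\end{lemma}
\begin{proof}
Otherwise, summing over $I_\ell,I_{\ell-1},\ldots,I_1$ in turn gives a factor larger than $t$ each time.
\end{proof}

\begin{definition}
A \emph{field} is a polynomial map $u:\cube{n}\to\R^n$ of degree at most $d$.
Its \emph{even part} is the field $u^\circ_i(z)=(u_i(z)+u_i(z^{\{i\}}))/2$.
It is \emph{bounded} if $M_p(\Psi(u))\leq p$ and $M_p(\Sigma u)\leq p$.
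\end{definition}

Let $u_{i,I}$ be the sum of the terms of $u_i$ that contain every variable in $I$, and let $q_i=(\sum_Iu_{i,I}^2)^{1/2}$.
Then for $x\in\R^n$,
\begin{equation}\label{eq:taylor}
u_i((1+x)\circ z)=\sum_Iu_{i,I}(z)\prod_{j\in I}x_j .
\end{equation}
Since $u_i=u_{i,\emptyset}$ and $u_i^\circ=u_{i,\emptyset}-u_{i,\{i\}}$, both $|u_i|$ and $|u_i^\circ|$ are at most $2q_i$.

The following inequalities are of a standard decoupling type.
The biased flips in the proof are borrowed from~\cite{IvHV20}.

\begin{lemma}\label{lem:norms}
Let $p\geq2$, and let all polynomials below have degree at most $d$.
\begin{enumerate}
\item[(i)] Let $F$ take values in a normed space. Then $M_p(F')\leq CM_p(F)$ if $F'$ is a homogeneous part of $F$, or if $F'(z)=F(x\circ z)$ with $x\in[-2,2]^n$.
\item[(ii)] $M_p(\sum_i\xi_i\partial_if(z))\leq CM_p(f)$, where $\xi$ and $z$ are independent.
\item[(iii)] $M_p(\sum_j|f_j(z^{A_j})|)\leq CM_p(\sum_j|f_j|)$ for disjoint sets $A_j$.
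\item[(iv)] For a field $u$, both $M_p(\Psi(q))$ and $M_p(\Sigma u-\Sigma u^\circ)$ are at most $CM_p(\Psi(u))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a polynomial in $t$ of degree at most $d+1$ with values in a normed space.
By interpolation, its coefficients have norm at most $C$ times its maximum on $[0,1]$.
We apply this fact to the norm $M_p$.

For (i), if $x\in[-1,1]^n$ then $F(x\circ z)$ is an average of functions $F(\sigma\circ z)$ with $\sigma\in\cube{n}$, so it has norm at most $M_p(F)$.
Thus the coefficients of $t\mapsto F(tx\circ z)$ have norm at most $CM_p(F)$.
Take $x=(1,\ldots,1)$ for the first claim and $t=2$ for the second.

For (ii), apply (i) to $f((1+t\xi)\circ z)$, whose linear coefficient is $\sum_i\xi_iz_i\partial_if(z)$.

For (iii), let $\theta_j\in\{0,1\}$ be independent with mean $t$, and obtain $z'$ from $z$ by negating each $A_j$ with $\theta_j=1$.
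Then $z'$ is uniform and independent of $\theta$.
The $\ell_1$-valued function $\E_\theta(\theta_jf_j(z'))_j$ has norm at most $M_p(\sum_j|f_j|)$, and its linear coefficient is $(f_j(z^{A_j}))_j$.

For (iv), Eq.~\eqref{eq:taylor} and Theorem~\ref{thm:known}(i) give $q_i\leq C\,\E_\xi|u_i((1+\xi)\circ z)|$.
The first bound follows from convexity and (i).
For the second, define $z'$ as above with $A_i=\{i\}$.
By Eq.~\eqref{eq:sym}, the function $\E_\theta\sum_i(\theta_i-t)u_i(z')$ has norm at most $2M_p(\Psi(u))$.
Its linear coefficient is $-2(\Sigma u-\Sigma u^\circ)$.
\end{proof}

\section{Proof of the Main Theorem}

We first describe one round.
Let $d\geq1$, let $p$ and $r$ be powers of $4$, and set
\[
a=2d+10,\qquad b=3a+3,\qquad \kappa=a+b,\qquad G=pr^a,\qquad m=pr^\kappa,\qquad n=mr .
\]
Take a regular graph on $[G]$ whose symmetric random walk matrix $P$ has all nontrivial eigenvalues at most $\lambda=r^{-\kappa}$ in absolute value.
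Since $G$ is a square, we can use a power of the Margulis--Gabber--Galil graph~\cite[Section 8]{HLW06}.
Its degree is $r^{O(1)}$ and is a power of $2$.
Assign to each $i\in[n]$ a vertex $\bar\imath$, using every vertex $r^{b+1}$ times.

Coordinate $i$ receives a symbol of $O(\log r)$ bits.
It consists of a sign $\sigma_i$, an edge from $\bar\imath$ to a vertex $g(i)$, and an element $s(i)\in[r^b]$.
Let $h(i)=(g(i),s(i))$, viewed as an element of $[m]$.
We call the fibers of $h$ \emph{buckets} and the fibers of $g$ \emph{groups}.
For $w\in\cube{m}$ and a field $u$ on $\cube{n}$, define
\[
(Tw)_i=\sigma_iw_{h(i)},\qquad u'_j(w)=\sum_{h(i)=j}u_i(Tw).
\]
Then $u'$ is a field on $\cube{m}$, and $\Sigma u'(w)=\Sigma u(Tw)$.
Most of the work is in the following lemma.

\begin{lemma}\label{lem:round}
Let $r\geq C$, and let $\ell$ be an integer with $p/\log r\leq\ell\leq p/C$.
The symbols can be sampled from $O(\ell\log r)$ bits so that for every bounded field $u$ and every $w$, with probability at least $1-r^{-\ell/2}$,
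\[
\rho(u'(w))\leq\rho(u(Tw))+C\ell
\qquad\text{and}\qquad
|\tau((u')^\circ(w))-\tau(u^\circ(Tw))|\leq C\ell .
\]
\end{lemma}
\begin{proof}
Sample the symbols by Lemma~\ref{lem:bias} with $D=C\ell$.
This takes $O(\ell\log r)$ bits, since $n/\ell\leq r^{\kappa+1}\log r$.
We will apply Markov's inequality only to nonnegative $C\ell$-local functions.
At the cost of a factor $2$, we may therefore compute all expectations for uniform symbols.
In that case $z=Tw$ is uniform and independent of $h$.
Polynomials are evaluated at $z$ unless we say otherwise, and $L$ denotes a quantity of the form $(\log r)^C$.

For $A\subseteq[n]$, let
\[
X(A)=\Big(\sum_{i\in A}u_i\Big)^2-\sum_{i\in A}u_i^2,
\qquad
Z(A)=\frac12\sum_{i\in A}\big(u_i(z^A)-u_i(z^{\{i\}})\big).
\]
Negating $w_j$ negates the bucket $A=h^{-1}(j)$, so
\begin{equation}\label{eq:even}
(u')^\circ_j(w)=\frac12\sum_{i\in A}\big(u_i(z)+u_i(z^A)\big)=\sum_{i\in A}u_i^\circ+Z(A).
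\end{equation}
By Eq.~\eqref{eq:taylor}, $Z(A)=\sum_{I\subseteq A}c_I$, where the sum is over $2\leq|I|\leq d+1$ and
\[
c_I=\frac12\sum_{i\in I}\left((-2)^{|I|}u_{i,I}+(-2)^{|I|-1}u_{i,I\setminus\{i\}}\right).
\]
Let $V_I=c_I^2+q_i^2q_j^2$ if $I=\{i,j\}$, and let $V_I=c_I^2$ if $3\leq|I|\leq d+1$.
Say that $I$ \emph{collides} if it lies in one bucket.

\medskip\noindent\emph{Step 1: deleting a few coordinates.}
We claim that, except with probability $(L/r)^\ell$, there is a set $J$ with $|J|\leq C\ell$ such that
\begin{equation}\label{eq:J}
\sum_{i\notin J}q_i^2\leq pr,\qquad
\sum_{\substack{I\text{ collides}\\ I\cap J=\emptyset}}V_I\leq pr^{1-\kappa},\qquad
|A\setminus J|\leq r^2\ \text{ for every bucket }A .
\end{equation}
It suffices to find a separate set for each condition.

Fix $z$, and let $Y=1+\Psi(q)/p$, $\beta_i=\min\{1,q_i^2\}$ and $\nu_i=\max\{1,q_i^2\}$.
By Eq.~\eqref{eq:rho}, $\sum_i\beta_i\leq pY^2$.
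By Eq.~\eqref{eq:dual}, any $(d+1)\ell$ coordinates of $q$ sum to at most $\Psi(q)$.
So the AM--GM inequality shows that every set $S$ of size at most $(d+1)\ell$ satisfies
\begin{equation}\label{eq:nu}
\prod_{i\in S}\nu_i\leq\prod_{i\in S}(1+q_i)^2\leq(Y\log r)^{2(d+1)\ell}.
\end{equation}
A pair $\{i,j\}$ collides with probability $\omega_{ij}=r^{-b}(P^2)_{\bar\imath,\bar\jmath}$.
The eigenvalue bound gives $\omega_{ij}\leq1/m+\lambda^2\leq2r^{-\kappa}$ and
\[
\sum_{i,j}\omega_{ij}\beta_i\beta_j\leq\frac{(\sum_i\beta_i)^2}{m}+\lambda^2r\sum_i\beta_i^2\leq2Y^4pr^{-\kappa}.
\]
The formula for $c_I$ gives $\sum_Ic_I^2/\prod_{i\in I}\nu_i\leq C\sum_iq_i^2/\nu_i=C\sum_i\beta_i$.
Therefore
\[
\sum_I\Pr[I\text{ collides}]\,\frac{V_I}{\prod_{i\in I}\nu_i}\leq CY^4pr^{-\kappa}.
\]
Let $W_I=V_I$ if $I$ collides, and $W_I=0$ otherwise.
Disjoint sets collide independently, so Eq.~\eqref{eq:nu} yields $\E_hW^{[\ell]}\leq(LY^Cpr^{-\kappa})^\ell$.
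By Lemma~\ref{lem:norms}(iv), $M_p(Y)\leq C$.
As $\ell\leq p/C$, averaging over $z$ gives $\E W^{[\ell]}\leq(Lpr^{-\kappa})^\ell$.
Markov's inequality and Lemma~\ref{lem:delete} now give the second condition.
The first follows in the same way from the weights $W_{\{i\}}=q_i^2=\beta_i\nu_i$, for which $\E W^{[\ell]}\leq(Lp)^\ell$.

For the third condition, put weight $1$ on each colliding set of size $D=\kappa+4$.
Every bucket has expected size $r$, so $\E W^{[\ell]}\leq(mr^D)^\ell$.
Except with probability $2r^{-\ell}$, we can thus delete $D\ell$ coordinates so that at most $mr^{D+1}$ such sets remain.
A bucket with $s>r^2$ remaining elements contains $\binom sD\geq c\,sr^{2D-2}$ of them.
These buckets therefore have at most $Cmr^{3-D}=Cp/r\leq C\ell$ remaining elements in total, and we delete those too.

\medskip\noindent\emph{Step 2: cancellation inside groups.}
Let $X_g$ and $Z_g$ be the sums of $X(A)$ and $Z(A)$ over the buckets of group $g$.
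We claim that, except with probability $(L/r)^\ell$, all but $2\ell$ groups satisfy
\begin{equation}\label{eq:groups}
|X_g|,\ |Z_g|\leq r^{-a-1}.
\end{equation}
There are at most $(Lr^a)^\ell$ sets $\mathcal G$ of $\ell$ groups, and $b=3a+3$.
So it is enough to prove that each $\mathcal G$ satisfies
\begin{equation}\label{eq:prod}
\E\prod_{g\in\mathcal G}X_g^2\leq(Lr^{-b})^\ell
\qquad\text{and}\qquad
\E\prod_{g\in\mathcal G}Z_g^2\leq(Lr^{-b})^\ell .
\end{equation}

Condition on $z$ and on the partition into groups.
The factors in each product are then independent.
Suppose that group $g$ were split at random into $s$ buckets instead of $r^b$.
Two sets with sizes in $[2,d+1]$ would both collide with probability $s^{-j}$, where $1\leq j\leq2d$ does not depend on $s$.
Hence the second moment of $X_g$, or of $Z_g$, equals $\pi_g(1/s)$ for a polynomial $\pi_g$ of degree at most $2d$ with $\pi_g(0)=0$.
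Interpolating $\pi_g(x)/x$ gives
\[
\pi_g(r^{-b})\leq Cr^{-b}\sum_{s=1}^{2d}\pi_g(1/s).
\]
Multiply over $g\in\mathcal G$, expand, and remove the conditioning.
It remains to bound the two expectations in Eq.~\eqref{eq:prod} by $L^\ell$ when each group $g\in\mathcal G$ has a prescribed number $s_g\leq2d$ of buckets.

In this modified experiment, let $A_1,A_2,\ldots$ be the buckets of the groups in $\mathcal G$.
There are at most $2d\ell\leq p$ of them.
For a fixed vector $v$, let $S(v)=\sum_j|\sum_{i\in A_j}v_i|$.
This is the maximum of $\sum_i\theta_iv_i$ over at most $2^p$ assignments of signs to buckets, where $\theta_i$ is the sign of the bucket of $i$, or $0$ if $g(i)\notin\mathcal G$.

For a fixed assignment the $\theta_i$ are independent, and $\E\theta_i=(Py)_{\bar\imath}$ for some $y\in[-1,1]^G$ supported on $\mathcal G$.
Thus $\E\theta_i=\mu+x_i$, where $|\mu|\leq1$, $\|x\|_\infty\leq2$ and $\|x\|_2^2\leq r^{b+1}\lambda^2\ell\leq p$.
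The maximum costs a factor $2$ in $M_p$, so Eqs.~\eqref{eq:sym} and~\eqref{eq:dual} give
\[
M_p(S(v))\leq2\big(|\Sigma v|+4\Psi(v)\big).
\]
Now let $z$ be random as well.
Since $u$ is bounded, Lemma~\ref{lem:norms}(iv) shows that $M_p(S(u))$ and $M_p(S(u^\circ))$ are at most $Cp$.
By Eqs.~\eqref{eq:dual} and~\eqref{eq:even},
\[
\sum_{g\in\mathcal G}|X_g|^{1/2}\leq S(u)+\Psi(u),
\qquad
\sum_{g\in\mathcal G}|Z_g|\leq S(u)+S(u^\circ)+\sum_j\Big|\sum_{i\in A_j}u_i(z^{A_j})\Big|.
\]
We bound the last sum by Lemma~\ref{lem:norms}(iii), for each fixed choice of buckets.
Both left sides then have $M_p$ at most $Cp$.
By the AM--GM inequality and $4\ell\leq p$, both expectations are at most $(Cp/\ell)^{4\ell}\leq L^\ell$.

\medskip\noindent\emph{Step 3: adding up.}
For $r\geq C$, both claims hold with probability at least $1-r^{-\ell/2}$.
Assume that they do.
Call a group \emph{good} if it avoids $J$, it satisfies Eq.~\eqref{eq:groups}, its coordinates have $q_i\leq r^{-2}/4$, and its buckets have $|Z(A)|\leq1/2$.
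A bucket that avoids $J$ has $Z(A)^2\leq Cr^{2d+2}\sum_{I\subseteq A}V_I$.
By Eq.~\eqref{eq:J}, the number of other groups is at most
\[
C\ell+16pr^5+Cpr^{2d+3-\kappa}\leq Cpr^5 .
\]

In a good group, all coordinates of $u$, $u^\circ$, $u'$ and $(u')^\circ$ lie in $[-1,1]$.
Such a group contributes exactly $X_g$ to $\rho(u')-\rho(u)$, and exactly $Z_g$ to $\tau((u')^\circ)-\tau(u^\circ)$.
The total over good groups is at most $Gr^{-a-1}=p/r$ in absolute value.

In a bucket $A$ of any other group, add the coordinates one at a time, taking those in $J$ last, and apply Eq.~\eqref{eq:add}.
Each coordinate in $J$ costs at most $6$.
The others cost at most $24\sum q_iq_j$ together, where the sum is over pairs in $A\setminus J$.
Adding $Z(A)$ changes $\tau$ by at most $2$ if $A$ meets $J$, and by at most $\sum_{I\subseteq A}|c_I|$ otherwise.
So these groups cost at most $C|J|+C\sum_I\sqrt{V_I}$, where $I$ ranges over their colliding sets that avoid $J$.
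There are at most $Cpr^{5+b+2d+2}$ such sets.
By Cauchy--Schwarz and Eq.~\eqref{eq:J},
\[
\sum_I\sqrt{V_I}\leq Cp\,r^{(2d+8-a)/2}=Cp/r .
\]
Since $p/r\leq\ell$, the lemma follows.
\end{proof}

To apply Lemma~\ref{lem:round} again, we need the new field to be bounded.
The two statistics guarantee this.

\begin{lemma}\label{lem:close}
There are constants $\gamma>0$ and $C_2$ such that a field $u$ is bounded whenever
\[
\Pr\left[\max\{\rho(u(\xi)),|\tau(u^\circ(\xi))|\}>\gamma p\right]\leq e^{-C_2p}.
\]
\end{lemma}
\begin{proof}
Let $C_2=C_1+1$ and $\gamma\leq1$.
By Eqs.~\eqref{eq:rho} and~\eqref{eq:pz}, $M_p(\Psi(u))\leq4\sqrt\gamma p$.
By Lemma~\ref{lem:norms}(iv), both $M_p(\Psi(u^\circ))$ and $M_p(\Sigma u-\Sigma u^\circ)$ are at most $C\sqrt\gamma p$.
Markov's inequality and Eq.~\eqref{eq:rho} then give $\rho(u^\circ)\leq C\sqrt\gamma p$, except with probability $e^{-C_2p}$.
So $|\Sigma u^\circ|\leq|\tau(u^\circ)|+\rho(u^\circ)\leq C\sqrt\gamma p$, except with probability $2e^{-C_2p}$.
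By Eq.~\eqref{eq:pz}, $M_p(\Sigma u^\circ)\leq C\sqrt\gamma p$.
Now take $\gamma$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $d$, the case $d=0$ being trivial.
By Theorem~\ref{thm:known}(i), we may increase $p$ by a constant factor.
So assume that $p$ is a power of $4$ and is at least a constant $p_0$.
Assume also that $p\leq n$, since otherwise uniform signs suffice.
We choose large constants $K$, $R_0$ and $p_0$, and then a small constant $\alpha$, in this order.

\medskip\noindent\emph{The construction.}
Let $n_0=n$ and $R=\max\{R_0,n^{1/p}\}$.
While $n_{j-1}>pR$, let $r_j$ be the least power of $4$ with $pr_j^{\kappa+1}\geq n_{j-1}$, and let
\[
n_j=pr_j^\kappa,\qquad \ell_j=\lceil Kp/\log r_j\rceil .
\]
For large $R_0$ we have $\log(n_j/p)\leq(1-c)\log(n_{j-1}/p)$.
The number $t$ of rounds is therefore both $O(\log\log(4+n/p))$ and $O(\log p)$.
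Summing geometric series,
\[
\sum_j\ell_j\log r_j=O(tp+\log n),\qquad \sum_j\ell_j\leq t+CKp/\log R_0 .
\]
We choose $R_0$ and $p_0$ so that Lemma~\ref{lem:round} applies in every round and its errors $C\ell_j$ sum to at most $\gamma p/2$.

Sample the following independently.
Take $T_j:\cube{n_j}\to\cube{n_{j-1}}$ from Lemma~\ref{lem:round}, padding with dummy coordinates on which fields are zero.
Take $w\in\cube{n_t}$ from Lemma~\ref{lem:bias} with $s=1$ and $D=dp$, which costs $O(\log n+p\log R)=O(\log n+p)$ bits.
Take $y\in\cube{n}$ from the theorem for degree $d-1$, with $p'=\lceil K+C_1\rceil p$ in place of $p$.
The output is
\[
z=y\circ T_1T_2\cdots T_tw .
\]
The number of random bits and the running time are as claimed.

\medskip\noindent\emph{The initial field.}
Multiplying the input of a polynomial by fixed signs preserves its degree and moments.
By the choice of $y$ and Lemma~\ref{lem:norms}(i), the terms of $f$ of degree less than $d$ contribute at most $CM_p(f)$, except with probability $e^{-p'}$.
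So we may assume that $f$ is homogeneous of degree $d$, and we scale it so that $M_p(f)=\alpha p$.

Define $u^0_i(x)=y_ix_i\,\partial_if(y\circ x)/d$.
Then $\Sigma u^0(x)=f(y\circ x)$ and $(u^0)^\circ=0$.
For small $\alpha$, the field $u^0$ is bounded by Theorem~\ref{thm:known}(ii) and Lemma~\ref{lem:norms}(ii).
We claim that every fixed $x$ satisfies
\begin{equation}\label{eq:start}
\Pr_y\left[\rho(u^0(x))>\gamma p/2\right]\leq2e^{-Kp}.
\end{equation}
Let $F_\xi=\sum_i\xi_i\partial_if$, which has degree at most $d-1$ for each $\xi$.
By Lemma~\ref{lem:norms}(ii) and Markov's inequality, $M_{p'}(F_\xi)\leq CM_{p'}(f)\leq C\alpha p$ for all but an $e^{-p'}$ fraction of $\xi$.
The induction hypothesis gives
\[
\Pr_{\xi,y}\left[|F_\xi(y\circ x)|>C\alpha p\right]\leq2e^{-p'}.
\]
Except with probability $2e^{-Kp}$ over $y$, the probability of this event over $\xi$ is at most $e^{-C_1p}$.
For such $y$, Eq.~\eqref{eq:pz} and Theorem~\ref{thm:known}(ii) give $\Psi(u^0(x))\leq C\alpha p$.
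For small $\alpha$, Eq.~\eqref{eq:start} follows from Eq.~\eqref{eq:rho}.

\medskip\noindent\emph{The later fields.}
Let $u^j=(u^{j-1})'$ be the field after round $j$, and let $\mathcal E_j$ be the event that $u^0,\ldots,u^j$ are all bounded.
Fix $j\geq1$.
Draw a fresh uniform $w^j\in\cube{n_j}$, and let $w^{i-1}=T_iw^i$ for $i\leq j$.
Round $i$ is independent of the pair $(u^{i-1},w^i)$, and $y$ is independent of $w^0$.
By Lemma~\ref{lem:round} and Eq.~\eqref{eq:start},
\[
\Pr\left[\mathcal E_{j-1}\ \text{ and }\ \max\{\rho(u^j(w^j)),|\tau((u^j)^\circ(w^j))|\}>\gamma p\right]\leq(t+2)2^{-Kp/2}.
\]
If $u^j$ is not bounded, then by Lemma~\ref{lem:close} this maximum exceeds $\gamma p$ for more than an $e^{-C_2p}$ fraction of $w^j$.
Hence $\Pr[\mathcal E_{j-1}\setminus\mathcal E_j]\leq(t+2)2^{-Kp/2}e^{C_2p}$.
Since $t=O(\log p)$ and $K$ is large, $\mathcal E_t$ fails with probability at most $e^{-2p}$.

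Finally, $f(z)=\Sigma u^t(w)$, and $(\Sigma u^t)^p$ is nonnegative and $dp$-local.
On $\mathcal E_t$, its expectation over $w$ is at most $2p^p$.
So $|f(z)|\leq e^2p=e^2M_p(f)/\alpha$, except with probability $2e^{-2p}$.
The total failure probability is at most $e^{-p'}+3e^{-2p}\leq e^{-p}$.
Eq.~\eqref{eq:hw} follows from Theorem~\ref{thm:known}(iii).

\medskip\noindent\emph{The converse.}
Suppose that $z$ is sampled from $s$ bits.
Some point $x$ has probability at least $2^{-s}$.
The form $f=\langle x,\cdot\rangle$ has $f(x)=n>C\sqrt{pn}\geq CM_p(f)$, so $2^{-s}\leq e^{-p}$.
Next, let $\Pi$ be the orthogonal projection onto the span of the support of $z$.
Then $z^T\Pi z=n$ always, while $M_p(\xi^T\Pi\xi)=O(2^s+p)$ by Theorem~\ref{thm:known}(iii).
Thus $2^s=\Omega(n)$.
\end{proof}

We finish with the applications.
The reduction to a quadratic form in (b) and (c) is the one used in~\cite{KN10,R23}.

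\begin{proof}[Proof of Corollary~\ref{cor:app}]
For (a), multiply independent samples from Theorem~\ref{thm:main}, one for each power of two $2\leq p\leq 2+2\ln(1/\delta)$.
The product satisfies the guarantee of each factor.
It uses $O(\log n\log\log(4/\delta)+\log(1/\delta)\log\log n)=O(\log(n/\delta)\log\log n)$ bits.
Let $\pi=\max\{\delta,\Pr[|f(\xi)|>t]\}$.
If $\pi$ is below a small constant, choose $p$ in $[\ln(1/\pi),2\ln(1/\pi)]$.
Eq.~\eqref{eq:pz} at exponent $\ln(1/\pi)/C_1$ and Theorem~\ref{thm:known}(i) give $M_p(f)\leq Ct$.
So $\Pr[|f(z)|>Ct]\leq C\pi$, which also holds trivially for larger $\pi$.
Now replace $\delta$ by $\delta/C$.

For (b), $\|\Phi x\|_2^2$ is a quadratic form in the $QN$ signs of $\Phi$.
Its matrix has $Q$ diagonal blocks $xx^T/Q$, so it has trace $1$, Frobenius norm $Q^{-1/2}$ and operator norm $1/Q$.
For independent signs and $Q\geq p$, this gives
\begin{equation}\label{eq:jl}
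M_p(\|\Phi x\|_2^2-1)\leq C\sqrt{p/Q}.
\end{equation}
Apply Theorem~\ref{thm:main} with $n=QN$, $p=1+\lceil\ln(1/\delta)\rceil$ and $Q=\lceil Cp/\eta^2\rceil$.

For (c), let $p=\lceil2k\ln(9eN/k)\rceil$ and $Q=\lceil Cp/\eta^2\rceil$.
Let $H$ be the least power of two above $C(k/\eta)^6$, and let $\ell=\lceil4p/\log H\rceil\leq p$.
Read $h:[Q]\times[N]\to[H]$ from an $H^{-\ell}$-biased string.
Independently, take $z\in\cube{Q\times H}$ from Theorem~\ref{thm:main}, and set $\Phi_{j,i}=z_{j,h(j,i)}/\sqrt Q$.
This uses the stated number of bits.

Fix a $k$-sparse unit vector $x$, and consider the $Qk$ entries of $\Phi$ in $k$ columns containing its support.
Join two entries if they lie in the same row and have the same value of $h$.
A given forest with $\ell$ edges appears with probability at most $2H^{-\ell}$.
So some such forest appears with probability at most
\[
2\left(\frac{eQk^2}{\ell H}\right)^\ell\leq H^{-\ell/2}\leq e^{-p}.
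\]
If none appears and $z$ is replaced by uniform signs, then the signs of these entries are uniform on a subset of the cube of density at least $2^{-p}$.
Thus Eq.~\eqref{eq:jl} holds with an extra factor $2$.
By Theorem~\ref{thm:main}, $|\|\Phi x\|_2^2-1|\leq\eta/2$ except with probability $2e^{-p}$.
As in~\cite{BDDW08}, we take a union bound over a $1/4$-net of the unit sphere on each support, which loses a factor $2$ in the distortion.
The nets have at most $(9eN/k)^k\leq e^{p/2}$ points in total, so the failure probability is at most $2e^{-p/2}\leq(k/N)^k$.
\end{proof}

\begin{thebibliography}{BDDW08}

\bibitem[AGHP92]{AGHP92}
N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta.
Simple constructions of almost $k$-wise independent random variables.
\emph{Random Structures Algorithms}, 3(3):289--304, 1992.

\bibitem[BDDW08]{BDDW08}
R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin.
A simple proof of the restricted isometry property for random matrices.
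\emph{Constr. Approx.}, 28(3):253--263, 2008.

\bibitem[CRSW13]{CRSW13}
L.~E. Celis, O.~Reingold, G.~Segev, and U.~Wieder.
Balls and bins: smaller hash families and faster evaluation.
\emph{SIAM J. Comput.}, 42(3):1030--1050, 2013.

\bibitem[DILV25]{DILV25}
H.~Derksen, P.~Ivanov, C.~H. Lee, and E.~Viola.
Pseudorandomness, symmetry, smoothing: II.
ECCC Report TR25-021, 2025.

\bibitem[dlPG99]{dlPG99}
V.~H. de~la Pe\~na and E.~Gin\'e.
\emph{Decoupling: From Dependence to Independence}.
Springer, 1999.

\bibitem[GKM14]{GKM14}
P.~Gopalan, D.~M. Kane, and R.~Meka.
Pseudorandomness for concentration bounds and signed majorities.
\emph{arXiv:1411.4584}, 2014.

\bibitem[GKM18]{GKM18}
P.~Gopalan, D.~M. Kane, and R.~Meka.
Pseudorandomness via the discrete Fourier transform.
\emph{SIAM J. Comput.}, 47(6):2451--2487, 2018.

\bibitem[Hit93]{H93}
P.~Hitczenko.
Domination inequality for martingale transforms of a Rademacher sequence.
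\emph{Israel J. Math.}, 84:161--178, 1993.

\bibitem[HLW06]{HLW06}
S.~Hoory, N.~Linial, and A.~Wigderson.
Expander graphs and their applications.
\emph{Bull. Amer. Math. Soc.}, 43(4):439--561, 2006.

\bibitem[HW71]{HW71}
D.~L. Hanson and F.~T. Wright.
A bound on tail probabilities for quadratic forms in independent random variables.
\emph{Ann. Math. Statist.}, 42:1079--1083, 1971.

\bibitem[IvHV20]{IvHV20}
P.~Ivanisvili, R.~van Handel, and A.~Volberg.
Rademacher type and Enflo type coincide.
\emph{Ann. of Math.}, 192(2):665--678, 2020.

\bibitem[JR04]{JR04}
S.~Janson and A.~Ruci\'nski.
The deletion method for upper tail estimates.
\emph{Combinatorica}, 24(4):615--640, 2004.

\bibitem[KMN11]{KMN11}
D.~M. Kane, R.~Meka, and J.~Nelson.
Almost optimal explicit Johnson--Lindenstrauss families.
In \emph{APPROX-RANDOM}, 2011.

\bibitem[KN10]{KN10}
D.~M. Kane and J.~Nelson.
A derandomized sparse Johnson--Lindenstrauss transform.
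\emph{arXiv:1006.3585}, 2010.

\bibitem[KR18]{KR18}
D.~M. Kane and Sankeerth Rao.
A PRG for Boolean PTF of degree 2 with seed length subpolynomial in $\eps$ and logarithmic in $n$.
In \emph{Computational Complexity Conference}, 2018.

\bibitem[MS90]{MS90}
S.~J. Montgomery-Smith.
The distribution of Rademacher sums.
\emph{Proc. Amer. Math. Soc.}, 109(2):517--522, 1990.

\bibitem[MZ13]{MZ13}
R.~Meka and D.~Zuckerman.
Pseudorandom generators for polynomial threshold functions.
\emph{SIAM J. Comput.}, 42(3):1275--1301, 2013.

\bibitem[Rao23]{R23}
Shravas Rao.
Satisfying the restricted isometry property with the optimal number of rows and slightly less randomness.
\emph{arXiv:2311.07889}, 2023.

\bibitem[RV13]{RV13}
M.~Rudelson and R.~Vershynin.
Hanson--Wright inequality and sub-gaussian concentration.
\emph{Electron. Commun. Probab.}, 18, 2013.

\bibitem[XZ25]{XZ25}
Z.~Xun and D.~Zuckerman.
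Near-optimal averaging samplers and matrix samplers.
In \emph{Computational Complexity Conference}, 2025.

\end{thebibliography}

\end{document}
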